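# Recursive Differencing and the Accuracy of the Normal Approximation in Multiple Index Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Inference on the coefficients of a multiple index model rests on a normal approximation, and the bias of the estimated conditional expectation limits how good that approximation can be. Shen and Klein (2017) control this bias by recursive differencing with regular (nonnegative) kernels. For a model with $d$ indices, their Theorem 3 gives $\sqrt N$-normality under optimal windows when the recursion has $k\ge (d+3)/2$ stages and the unknown functions have $2k$ derivatives. That theorem does not bound the error of the approximation.

This paper bounds the error from above and from below. We treat identified models with linear indices, each normalized on one continuous regressor. The other regressors are bounded and the errors have exponential tails. The link and the conditional density of the normalizing regressors have Hölder smoothness $s\ge2$. For a modified recursive differencing estimator with $\lceil d/4\rceil$ stages, the distribution function of the $t$-statistic differs from the standard normal by at most

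$$C\left\{N^{1/2-2s/d}+(\log N)^C N^{-1/2}\right\}.$$

Conversely, every estimator with a standard error of order $N^{-1/2}$ has worst-case error at least $c\min\{1,N^{1/2-2s/d}\}$ over this class.

Thus, for $s\ge2$, the best possible error has exact order $N^{1/2-2s/d}$ when $d/4<s<d/2$. The parametric Berry–Esseen rate $N^{-1/2}$ is attainable, up to logarithms, if and only if $s\ge d/2$. This takes at most half the derivatives that Shen and Klein use for convergence without a rate. If their optimal window is retained, $k>d/4$ stages suffice for normality, again with an explicit error bound.

Section 2 motivates the estimator. Section 3 gives the assumptions and theorems and relates them to earlier work. Section 4 concludes. All proofs are in the Appendix.

## 2 The Estimator

Consider the model

$$Y=M(X+\theta_0Z)+u,\qquad E(u\mid X,Z)=0,$$

where $X\in\mathbb R^d$ is continuous, $Z\in\mathbb R^q$ may be continuous or discrete, and $M$ is unknown. Fix a $d\times q$ matrix $\theta$ and put $V_i=X_i+\theta Z_i$. Let $\hat M_j$ be the stage $j$ estimator of Shen and Klein without trimming, with $\hat M_0=0$, and let $\hat g$ be the kernel density estimator. In terms of the residual $\hat r_j(y,v)=y-\hat M_j(v)$, their recursion is

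$$\hat g(v)\,\hat r_j(y,v)=\frac1N\sum_iK_h(v-V_i)\left[\hat r_{j-1}(y,v)-\hat r_{j-1}(Y_i,V_i)\right].$$

This is also the $L_2$ boosting recursion studied by Park, Lee and Ha (2009). Each stage gains a factor $h^2$ in the bias.

We make three changes. We drop the factor $\hat g(v)$, as in the density weighting of Powell, Stock and Stoker (1989). We apply the recursion to both $Y$ and $Z$ and multiply the two residuals. Finally, we keep only those terms in which all observations are distinct. The result is a U-statistic whose mean at $\theta_0$ is an average product of two biases, each of order $h^s$. Products of biases are familiar from Newey, Hsieh and Robins (2004), and the benefit of using distinct observations from Newey and Robins (2018).

The window can now be lowered to $N^{-1/d}$, the spacing between neighboring index values, without changing the order of the variance. At that window the nonlinear terms of the U-statistic need not be negligible. Our standard error includes them, following the small bandwidth approach of Cattaneo, Crump and Jansson (2014).

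We estimate $\theta_0$ by one Newton step from a preliminary value. The estimated Jacobian has an error that can be as large as $N^{-1/2}/h$, which is too large to be treated as a remainder. We therefore compute it on a separate subsample. Its error is then conditionally centered, and only the square of that error enters the normal approximation.

## 3 Large Sample Results

### 3.1 Definitions and Notation

Write $L=\log N$, $b=1/L$ and $p=dq$. We identify $\theta$ with the vector of its stacked columns, and $\Phi$ is the standard normal distribution function.

**D1) Indices.** Let $V(\theta)=X+\theta Z$ and $V^0=V(\theta_0)$. Let $g_\theta$ be the density of $V(\theta)$, and put

$$m_\theta(v)=E[Z\mid V(\theta)=v],\qquad \mu_\theta(v)=E[Y\mid V(\theta)=v].$$

**D2) Smoothness.** For $t>0$, let $j$ be the largest integer strictly below $t$. The norm $\|\varphi\|_{C^t}$ is the sum of the supremum norms of the derivatives of orders $0,\dots,j$ and the $(t-j)$-Hölder constants of the derivatives of order $j$.

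**D3) Trimming and Weights.** Fix continuously differentiable functions $\tau\ge0$ on $\mathbb R^d$ and $\alpha>0$ on $\mathbb R$, where $\tau$ has nonempty compact support $\mathcal S$. Define

$$w=\tau(V^0)\alpha(M(V^0)),\qquad \delta=[Z-m_{\theta_0}(V^0)]\otimes\nabla M(V^0),$$

$$H=E[w\delta\delta'],\qquad \Omega=E[w^2u^2\delta\delta'].$$

**D4) Kernel.** $K$ is an even, three times continuously differentiable probability density supported in the unit ball, and $K_h(v)=h^{-d}K(v/h)$.

**D5) Recursive Differences.** Write $\xi_i=(Y_i,Z_i,V_i)$ with $V_i=V_i(\theta)$. For a function $\varphi$ of one observation, put $D_0\varphi(\xi_0)=\varphi(\xi_0)$ and

$$D_j\varphi(\xi_0;\xi_1,\dots,\xi_j)=K_h(V_0-V_j)\left[D_{j-1}\varphi(\xi_0;\xi_1,\dots,\xi_{j-1})-D_{j-1}\varphi(\xi_j;\xi_1,\dots,\xi_{j-1})\right].$$

**D6) Estimating Function.** For a weight $a:\mathbb R^d\to\mathbb R^d$, let

$$\psi(\xi_0,\dots,\xi_{2k})=\left[D_kZ(\xi_0;\xi_1,\dots,\xi_k)\otimes a(V_0)\right]D_kY(\xi_0;\xi_{k+1},\dots,\xi_{2k}).$$

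For a set $S$ of $2k+1$ observations, $\psi_S$ is the average of $\psi$ over the orderings of $S$. Split the sample into parts $I_1,I_2,I_3$ of size $\lfloor N/L\rfloor$ and a main part $I_4$ of size $n$, so that $n/N\to1$. Let $\hat G_j(\theta)$ be the average of $\psi_S$ over $S\subset I_j$.

**D7) Estimator.**

(i) Minimize $\sum_{i\in I_1}1\{|X_i|\le L\}[Y_i-\varphi(V_i(\theta))]^2$ over $\theta\in\Theta\cap b\mathbb Z^p$ and over functions $\varphi$ that are bounded by $L$ and constant on the cubes of the grid $b\mathbb Z^d$. Here $\Theta$ is the parameter set in A1). Call the minimizer $\theta_1$. Let $\tilde g$ and $\tilde M$ be the kernel density and Nadaraya–Watson estimators based on $(Y_i,V_i(\theta_1))$, $i\in I_1$, with kernel $K_b$. Set

$$a=\tau\,\alpha(\tilde M)\,\nabla\tilde M/\tilde g^{2k}.$$

(ii) Let $\theta_2$ minimize $|\hat G_2(\theta)|$ over the points of $N^{-1}\mathbb Z^p$ within distance $\sqrt b$ of $\theta_1$.

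(iii) Put $\hat J=-\nabla_\theta\hat G_3(\theta_2)$ and $\hat\theta=\theta_2+\hat J^{-1}\hat G_4(\theta_2)$.

**D8) Standard Error.** With $\psi$ evaluated at $\theta_2$, let

$$\hat\Omega=n\binom n{2k+1}^{-2}\sum_{S_1,S_2\subset I_4,\ S_1\cap S_2\neq\emptyset}\psi_{S_1}\psi_{S_2}'.$$

For a unit vector $\lambda\in\mathbb R^p$, define

$$\hat\sigma^2=\lambda'\hat J^{-1}\hat\Omega(\hat J^{-1})'\lambda/n,\qquad T=\lambda'(\hat\theta-\theta_0)/\hat\sigma .$$

Ties are broken by a fixed rule. If a step is undefined or $\hat\sigma^2\le0$, set $\hat\theta=0$ and $\hat\sigma=1$.

### 3.2 Assumptions

Fix $s\ge2$ and a constant $C_0$.

**A1)** The observations are i.i.d. and $E(Y\mid X,Z)=M(V^0)$. The parameter $\theta_0$ lies in a known closed ball $\Theta$ of positive radius centered at the origin, and $|Z|\le C_0$.

**A2)** $X$ has a density $f(\cdot\mid z)$ given $Z=z$. Both $\|M\|_{C^s}$ and $\sup_z\|f(\cdot\mid z)\|_{C^s}$ are at most $C_0$.

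**A3)** $E[e^{|u|/C_0}\mid X,Z]\le2$ and $E[u^2\mid X,Z]\ge1/C_0$.

**A4)** $g_{\theta_0}\ge1/C_0$ on $\mathcal S$, and the smallest eigenvalue of $H$ is at least $1/C_0$.

**A5)** For every $\theta\in\Theta$ and every measurable $\varphi$,

$$E\left[1\{|X|\le C_0\}\{M(V^0)-\varphi(V(\theta))\}^2\right]\ge|\theta-\theta_0|^2/C_0 .$$

**A6)** The stage $k$ is fixed, $2k\ge s$, and $N^{-1/\max(d,4)}\le h\le N^{-1/(4s)}$.

Let $\mathcal P_s$ be the class of distributions satisfying A1)–A5).

### 3.3 Main Theorems

Theorem 1 bounds the error of the normal approximation over the whole range of windows in A6).

**Theorem 1.** Assume A1)–A6). There is a constant $C$, depending only on $d,q,s,k,C_0,K,\tau,\alpha$ and $\Theta$, such that for every unit vector $\lambda$:

$$\begin{aligned}
a)&\quad \sup_t|P(T\le t)-\Phi(t)|\le C\left\{\sqrt N h^{2s}+L^CN^{-1/2}\right\},\\
b)&\quad \sup_{t\ge0}|P(|T|\le t)-2\Phi(t)+1|\le C\left\{Nh^{4s}+L^CN^{-1/2}\right\},\\
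c)&\quad P(\hat\sigma\le C/\sqrt N)\ge1-C/N .
\end{aligned}$$

If also $Nh^d\to\infty$ and $Nh^{4s}\to0$, then

$$d)\quad\sqrt N(\hat\theta-\theta_0)=H^{-1}\frac1{\sqrt N}\sum_{i=1}^Nw_i\delta_iu_i+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,H^{-1}\Omega H^{-1}).$$

To compare this with other methods, fix $\lambda$ and $\bar\sigma>0$. Consider all pairs $(\hat\vartheta,\hat\sigma)$, possibly randomized, of an estimator of $\lambda'\theta_0$ and a positive standard error such that $P(\hat\sigma\le\bar\sigma/\sqrt N)\ge1/2$ for every $P\in\mathcal P_s$. Define

$$\mathcal E_N=\inf_{(\hat\vartheta,\hat\sigma)}\ \sup_{P\in\mathcal P_s}\ \sup_t\left|P\left(\frac{\hat\vartheta-\lambda'\theta_0}{\hat\sigma}\le t\right)-\Phi(t)\right|.$$

**Theorem 2.** Let $s\ge2$ and let $C_0$ be sufficiently large. For every $\bar\sigma$ there is $c>0$ such that, for all large $N$,

$$\mathcal E_N\ge c\min\{1,N^{1/2-2s/d}\}.$$

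Combining the two bounds gives the following result.

**Theorem 3.** Let $s\ge2$ and $s>d/4$. Let $C_0$, and then $\bar\sigma$, be sufficiently large. For all large $N$:

$$\begin{aligned}
a)&\quad cN^{1/2-2s/d}\le\mathcal E_N\le CN^{1/2-2s/d}&&\text{if } s<d/2,\\
b)&\quad \mathcal E_N\le CL^CN^{-1/2}&&\text{if } s\ge d/2 .
\end{aligned}$$

Both upper bounds are attained by D7)–D8) with $k=\lceil d/4\rceil$ and $h=N^{-1/\max(d,4)}$. These choices do not depend on $s$.

Three remarks place these results in the literature. First, the limit in Theorem 1d) is that of Theorem 3b) of Shen and Klein (2017), with smooth index trimming. The weight $\alpha=1$ corresponds to semiparametric least squares (Ichimura and Lee, 1991). For binary responses with probabilities bounded away from 0 and 1, $\alpha(M)=1/[M(1-M)]$ corresponds to Klein and Spady (1993). With $s=2k$ derivatives, the comparison is as follows.

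| Result | Window | Stages | Error |
|---|---|---|---|
| Shen and Klein, Theorem 3b) | $N^{-1/(4k+d)}$ | $k\ge(d+3)/2$ | $o(1)$ |
| Theorem 1 | $N^{-1/(4k+d)}$ | $k>d/4$ | $O(N^{-(4k-d)/(8k+2d)})$ |
| Theorem 1 | $N^{-1/\max(d,4)}$ | $k\ge d/4$ | $O(L^CN^{-1/2})$ |

For three indices, one stage and two derivatives give the last row, while the first row requires three stages and six derivatives. When $d\ge4$, part d) does not cover the window $N^{-1/d}$. If $s>d/4$, multiplying that window by any sufficiently slowly diverging $\omega_N$ restores d), at the cost of a factor $\omega_N^{2s}$ in the first term of a). Our results concern the estimator in D7), and some of our conditions are stronger: Shen and Klein allow nonlinear indices and require only a moment of order greater than four.

Second, the other results known to us for multiple index coefficients, including Ma and Zhu (2014) and the journal version Shen and Klein (2024), give no such rate. The closest results on accuracy concern average derivatives in single index models: Robinson (1995), Nishiyama and Robinson (2000), and Cattaneo, Farrell, Jansson and Masini (2024). With $D$ regressors, all continuous, and a kernel of order $r$, their expansions are governed by

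$$\sqrt Nh^r+(Nh^{D+2})^{-1}+N^{-1/2}.$$

This quantity can be $O(N^{-1/2})$ only if $r\ge2(D+2)$. Those expansions also assume asymptotic linearity, which Theorem 1a) does not. Chernozhukov, Newey and Singh (2023) give general upper bounds for debiased estimators in terms of nuisance errors.

Third, the threshold $d/4$ for $\sqrt N$-estimation is known for related functionals from Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Our contribution is the rate of normal approximation above that threshold, together with the second threshold $d/2$. The proof of Theorem 2 uses their correlated perturbations and the decomposition into small clusters of Shen, Gao, Witten and Han (2020). A minimax lower bound for studentization in a different problem, the mean of dependent data, appears in [17].

## 4 Conclusions

Under A1)–A5) with $s\ge2$, recursive differencing with a regular kernel attains the best possible order of normal approximation when $d/4<s<d/2$. When $s\ge d/2$, it attains the parametric rate up to logarithms.

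In the second range our bounds do not match. We have not determined whether the logarithms can be removed, or how much a correction for skewness would gain. The constants are not explicit, and we report no simulations.

## 5 Appendix

Throughout, $N$ is large. The constants $c,C>0$ are uniform over $\mathcal P_s$ and over the windows in A6), and may change from line to line. The symbol $\eta$ denotes any quantity of the form $CL^CN^{-1/2}$. A bound holds *with high probability* if, for every $\gamma>0$, its constants can be chosen so that it fails with probability at most $CN^{-\gamma}$. We write $\|\cdot\|_t$ for the $L^t(P)$ norm.

Let $a_0=\tau\alpha(M)\nabla M/g_{\theta_0}^{2k}$. Call a weight $a$ *admissible* if it is continuously differentiable, vanishes outside $\mathcal S$, and satisfies $|\nabla a|\le C$ and $|a-a_0|\le Cb$.

For fixed $\theta$, call a function $F$ of $r$ observations *local* if

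$$|F|\le Ch^{-d(r-1)}\,1\left\{\max_{i,j}|V_i-V_j|\le Ch\right\}\prod_i(1+|Y_i|)^2. \tag{1}$$

Its first projection is $F^{(1)}(\xi)=\sum_jE[F\mid\xi_j=\xi]$.

By induction in D5), $D_j\varphi$ vanishes unless every index is within $jh$ of $V_0$, and it is bounded by $Ch^{-dj}\max_i|\varphi(\xi_i)|$. Hence, for admissible $a$, the function $\psi$ satisfies (1) even with first powers of $1+|Y_i|$. Differentiating in $\theta$ costs at most a factor $C/h$, because $Z$ is bounded. So $h\nabla_\theta\psi$ is also local.

### 5.1 Proofs of Main Theorems

**Proof of Theorem 1.** By Lemma 5, outside an event of probability at most $C/N$ determined by $I_1$ and $I_2$, the weight $a$ is admissible and $e=\theta_0-\theta_2$ satisfies $|e|\le\eta$. Condition on such a realization. Let $G(\theta)=E\psi$, evaluate all functions at $\theta_2$, and put

$$J=-\nabla_\theta G,\qquad \Omega_N=n\operatorname{Var}(\hat G_4).$$

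By Lemma 2a)–b), $J=H+o(1)$ and

$$G=Je+\rho,\qquad|\rho|\le C(h^{2s}+|e|^2).$$

In particular $|G|\le\eta$, by A6). Substituting in D7),

$$\hat\theta-\theta_0=\hat J^{-1}\left\{(\hat G_4-G)+(J-\hat J)e+\rho\right\}. \tag{2}$$

For a unit vector $x$, Cauchy–Schwarz gives $(x'Hx)^2\le(x'\Omega x)\,C_0E(x'\delta)^2$. Since $\delta$ is bounded, the eigenvalues of $\Omega$ are bounded away from zero. Lemmas 2c) and 3b) then show that those of $\Omega_N$ lie in $[c,C]$.

The function $h\nabla_\theta\psi$ is local and $I_3$ is independent of $I_1$ and $I_2$. Therefore $E\hat J=J$, and Lemma 3a) gives $\|\hat J-J\|_2\le\eta/h$. It also shows that the event

$$\mathcal G=\{|\hat J-J|\le\eta/h\}$$

has probability at least $1-C/N$. As $h\ge N^{-1/4}$, we have $\hat J=H+o(1)$ on $\mathcal G$.

For a matrix $Q$ near $H$, define

$$\nu(Q)=\frac{(Q^{-1})'\lambda}{\{\lambda'Q^{-1}\Omega_N(Q^{-1})'\lambda\}^{1/2}}.$$

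This map is bounded and Lipschitz on a fixed neighborhood of $H$. By (2), $T=(W+B)/R$, where

$$W=\sqrt n\,\nu(\hat J)'(\hat G_4-G),\qquad B=\sqrt n\,\nu(\hat J)'\{(J-\hat J)e+\rho\},\qquad R^2=\nu(\hat J)'\hat\Omega\,\nu(\hat J).$$

Let $B_0=\sqrt n\,\nu(J)'(J-\hat J)e$. Because $1/(Nh^2)\le N^{-1/2}$,

$$EB_0=0,\qquad EB_0^2\le\eta. \tag{3}$$

For the same reason, on $\mathcal G$,

$$|B-B_0|\le C\sqrt N\left(|\hat J-J|^2|e|+|\rho|\right)\le C\sqrt Nh^{2s}+\eta,\qquad B^2\le CNh^{4s}+\eta\le C. \tag{4}$$

Now condition also on a realization of $I_3$ in $\mathcal G$. Then $B$ is a constant and $W$ is a standardized U-statistic with a local kernel. By Lemma 3c), its distribution function is within $\eta$ of $\Phi$. By Lemma 4, $|R-1|\le\eta$ except with probability $C/N$. For $|B|\le C$, the mean value theorem gives

$$\sup_t|\Phi(t(1\pm\eta)-B)-\Phi(t-B)|\le C\eta.$$

Consequently,

$$\sup_t|P(T\le t\mid I_3)-\Phi(t-B)|\le\eta\quad\text{on }\mathcal G. \tag{5}$$

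Averaging over $I_3$ and using (4),

$$\sup_t|P(T\le t)-E\Phi(t-B_0)|\le C\sqrt Nh^{2s}+\eta.$$

A second-order Taylor expansion and (3) give $|E\Phi(t-B_0)-\Phi(t)|\le CEB_0^2\le\eta$. This proves a).

For b), note that $\Phi(t-B)-\Phi(-t-B)$ is even in $B$ with bounded second derivative. It therefore differs from $2\Phi(t)-1$ by at most $CB^2$, and (4)–(5) apply. Part c) follows because $\hat J^{-1}$ and $\hat\Omega$ are bounded, and $\hat\Omega$ is positive definite, on the events used above.

Under the conditions of d), the last two terms in braces in (2) are $o_p(N^{-1/2})$. Lemmas 2c) and 3b) give

$$\sqrt n(\hat G_4-G)=n^{-1/2}\sum_{i\in I_4}w_i\delta_iu_i+o_p(1).$$

Since $n/N\to1$ and $\hat J\to H$ in probability, d) follows. ■

**Proof of Theorem 2.** After relabeling coordinates and changing sign if necessary, assume that the coefficient $\lambda_{11}$ of $\theta_{11}$ is at least $p^{-1/2}$.

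*Construction.* Take $Y\in\{-1,1\}$ and $Z\in\{-1,1\}^q$. The coordinates $Z_2,\dots,Z_q$ are independent fair signs, independent of everything else. Let $X$ have a smooth, compactly supported density $f_0$ that is a positive constant on a ball containing every $v-\theta z$ with $v\in\mathcal S$ and $\theta\in\Theta$. Choose a smooth, compactly supported $M_0$ with $|M_0|\le1/4$ such that, for some $\kappa>0$,

$$M_0(v)=\kappa(v_1+v_2^2+\dots+v_d^2)$$

on a ball containing every $x+\theta z$ with $x\in\operatorname{supp}f_0$ and $\theta\in\Theta$.

Choose a smooth $\chi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\chi(x-j)^2=1$. For a small constant $\varepsilon\in(0,1)$ and independent fair signs $\zeta_j$, set

$$\ell=(\varepsilon/N)^{1/d},\qquad\beta=\min\{\ell^s,\varepsilon N^{-1/4}\},\qquad F(x)=\sum_j\zeta_j\chi(x/\ell-j).$$

Then $E_\zeta F(x)=0$ and $E_\zeta F(x)^2=1$. Also $|F|\le C$, $\|\beta F\|_{C^s}\le C$, and $|\beta\nabla F|\le C\ell^{s-1}\to0$.

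Under $P_\zeta$, let $\theta_0=0$, $M=M_0+\beta F$ and $E(Z_1\mid X)=\beta F(X)$. Under $P_*$, let $M=M_0$, let $Z_1$ be a fair sign independent of $X$, and let $\theta_0$ have $(1,1)$ entry $\beta^2/\kappa$ and all other entries zero. Given $X=x$, the probabilities of $(Y,Z_1)=(y,z)$ are respectively

$$\tfrac14[1+z\beta F(x)][1+yM_0(x)+y\beta F(x)]\qquad\text{and}\qquad\tfrac14[1+yM_0(x)+yz\beta^2]. \tag{6}$$

The second expression is the average of the first over $\zeta$.

*Membership in $\mathcal P_s$.* Conditions A1)–A3) and the density bound in A4) hold for large $C_0$. For A2), note that under $P_\zeta$ the density $f(x\mid z)$ is $f_0(x)[1+z_1\beta F(x)]$ divided by a number that tends to one.

Let $\mathcal U$ be a ball on which $\tau$ is bounded away from zero. Under all these laws, $H$ converges uniformly to

$$I_q\otimes\int\tau\,\alpha(M_0)\nabla M_0\nabla M_0'f_0.$$

This matrix is positive definite, because $1,v_2,\dots,v_d$ are linearly independent on $\mathcal U$.

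For A5), put $\Delta=\theta_0-\theta$, with columns $\Delta_l$. Let $z$ be the vector of ones and let $z^l$ be $z$ with its $l$th sign reversed. The joint density of $(V(\theta),Z)$ is bounded below on $\mathcal U\times\{-1,1\}^q$. For each $l$, the left side of A5) is therefore at least

$$c\int_{\mathcal U}[M(v+\Delta z)-M(v+\Delta z^l)]^2dv.$$

For $M_0$, the difference in brackets is $2\Delta_l'\nabla M_0(v+\Delta(z+z^l)/2)$. By the same linear independence, and since the shift is bounded, its $L^2(\mathcal U)$ norm is at least $c|\Delta_l|$. Adding $\beta F$ changes it by $o(1)|\Delta_l|$. Taking the largest column proves A5). None of these constants depends on $\varepsilon$.

*Distance between the experiments.* Let $\bar P=E_\zeta P_\zeta^N$. The $X_i$ have the same law under $\bar P$ and $P_*^N$, and they are independent of $\zeta$. Condition on them, and join $i$ to $j$ when $|X_i-X_j|_\infty\le2\ell$. Different connected components involve disjoint sets of signs, so both conditional laws factor over the components.

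By (6), the two laws agree on a component of size one. On a component of size $r\ge2$, each probability differs from $\prod_i\frac14[1+y_iM_0(X_i)]$ by at most $C^r\beta^2$. For $\bar P$ this holds because the term linear in $\beta$ has mean zero. Every probability under $P_*$ is at least $8^{-r}$. The chi-squared divergence on the component, and hence the Kullback–Leibler divergence, is at most $C^r\beta^4$.

A connected set contains a spanning tree. By Cayley's formula, the expected number of components of size $r$ is at most

$$\binom Nr r^{r-2}(C\ell^d)^{r-1}\le Ne^r(C\varepsilon)^{r-1}.$$

For small $\varepsilon$, summing over $r\ge2$ gives $\mathrm{KL}(\bar P,P_*^N)\le C\varepsilon N\beta^4$. By Pinsker's inequality, the total variation distance satisfies

$$\mathrm{TV}\le C\sqrt\varepsilon\,\sqrt N\beta^2, \tag{7}$$

with $C$ independent of $\varepsilon$.

*Error of the normal approximation.* Let a pair $(\hat\vartheta,\hat\sigma)$ have worst-case error $\mathcal E$. We may assume $\mathcal E\le0.1$. The target is $0$ under every $P_\zeta$ and $\vartheta=\lambda_{11}\beta^2/\kappa$ under $P_*$. Put $T_*=(\hat\vartheta-\vartheta)/\hat\sigma$. For every $t$,

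$$P_*^N(T_*\le t)\le\Phi(t)+\mathcal E,\qquad P_*^N(T_*+\vartheta/\hat\sigma\le t)\ge\Phi(t)-\mathcal E-\mathrm{TV}.$$

Hence $P_*^N(T_*\le t<T_*+\vartheta/\hat\sigma)\le2\mathcal E+\mathrm{TV}$. Integrating over $t\in[-2,3]$,

$$5(2\mathcal E+\mathrm{TV})\ge E_*\left[\min\{1,\vartheta/\hat\sigma\}1\{|T_*|\le2\}\right]\ge\tfrac14\min\{1,\sqrt N\vartheta/\bar\sigma\}.$$

The last step uses $P_*^N(\hat\sigma\le\bar\sigma/\sqrt N)\ge1/2$ and $P_*^N(|T_*|>2)\le0.05+2\mathcal E\le1/4$.

Since $\sqrt N\beta^2\le\varepsilon^2$, and in view of (7), we can fix $\varepsilon$ so small that $\sqrt N\vartheta\le\bar\sigma$ and $5\,\mathrm{TV}\le\sqrt N\vartheta/(8\bar\sigma)$. Then

$$\mathcal E\ge\frac{\sqrt N\vartheta}{80\bar\sigma}\ge c\min\{1,N^{1/2-2s/d}\}.\qquad■$$

**Proof of Theorem 3.** The lower bound is Theorem 2. For the upper bounds, apply Theorem 1 with smoothness $s^*=\min(s,2k)$, enlarging $C_0$ if necessary. The stated $k$ and $h$ satisfy A6), and Theorem 1c) gives the required bound on $\hat\sigma$.

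If $s<d/2$, then $d>4$, $s^*=s$ and $\sqrt Nh^{2s}=N^{1/2-2s/d}$, which dominates $L^CN^{-1/2}$. If $s\ge d/2$, then $2s^*\ge\max(d,4)$ and $\sqrt Nh^{2s^*}\le N^{-1/2}$. ■

### 5.2 Intermediate Lemmas and Proofs

A change of variables gives

$$\begin{aligned}
g_\theta(v)&=E[f(v-\theta Z\mid Z)],\\
g_\theta(v)m_\theta(v)&=E[Zf(v-\theta Z\mid Z)],\\
g_\theta(v)\mu_\theta(v)&=E[M(v+(\theta_0-\theta)Z)f(v-\theta Z\mid Z)].
\end{aligned}\tag{8}$$

These functions have bounded $C^s$ norms jointly in $(v,\theta)$. By A4), so do $m_\theta$ and $\mu_\theta$ on a ball of fixed radius about each point of $\mathcal S\times\{\theta_0\}$.

For fixed $\theta$, let $\bar g=K_h*g_\theta$. With $\tilde\xi$ an independent observation, define

$$A\varphi(\xi)=E\left[K_h(V-\tilde V)\{\varphi(\xi)-\varphi(\tilde\xi)\}\,\middle|\,\xi\right].$$

By induction, $E[D_j\varphi\mid\xi_0]=A^j\varphi(\xi_0)$. Lemma 1 is the bias reduction property of the recursion in this notation.

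**Lemma 1. Bias Reduction.** For $|\theta-\theta_0|\le c$,

$$A^kZ=\bar g^k(Z-m_\theta)+A^km_\theta,\qquad A^kY=\bar g^k(Y-\mu_\theta)+A^k\mu_\theta,$$

and $|A^km_\theta|+|A^k\mu_\theta|\le Ch^s$ on $\mathcal S$.

**Proof.** If $E(\varphi\mid V)=0$, then $A\varphi=\bar g(V)\varphi$, which again has conditional mean zero. This gives the two identities.

Now let $\varphi$ be a function of $v$ alone, so that

$$A\varphi(v)=\int K(x)[\varphi(v)-\varphi(v+hx)]g_\theta(v+hx)\,dx.$$

Thus $A$ is bounded in the supremum norm, and $|A\varphi|\le Ch^t\|\varphi\|_{C^t}$ for $t\le1$. For $t>1$, evenness of $K$ gives

$$\begin{aligned}
A\varphi(v)={}&-\int K(x)[\varphi(v+hx)-\varphi(v)][g_\theta(v+hx)-g_\theta(v)]\,dx\\
&-g_\theta(v)\int K(x)[\varphi(v+hx)-\varphi(v)-hx'\nabla\varphi(v)]\,dx.
\end{aligned}$$

The same bound follows for $1<t\le2$.

For $2<t\le s$, write each first difference as $h$ times an integral of first derivatives, and the last bracket as $h^2$ times an integral of second derivatives. This shows that $\|A\varphi\|_{C^{t-2}}\le Ch^2\|\varphi\|_{C^t}$.

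Each of these bounds holds on a ball, with a loss of $h$ in its radius. Write $s=2j+t$ with $0<t\le2$, so that $j\le k-1$. The first $j$ applications of $A$ gain $h^{2j}$, the next gains $h^t$, and the remaining ones are bounded. ■

Lemma 2 uses this property to describe the mean and the linear part of the estimating function.

**Lemma 2. Mean and Projection.** Let $a$ be admissible and $G(\theta)=E\psi$. Then:

a) $\nabla_\theta G$ is bounded and Lipschitz, with constants at most $C$.

b) $|G(\theta_0)|\le Ch^{2s}$ and $|\nabla_\theta G(\theta_0)+H|\le C(b+h)$.

c) For $|\theta-\theta_0|\le c$, $\ \|\psi^{(1)}-w\delta u\|_2\le C(b+h+|\theta-\theta_0|)$.

**Proof.** Write $\psi=\sum_jc_jY_j$, where each $c_j$ is a function of all the $(V_i,Z_i)$ that does not otherwise depend on $\theta$. By locality and the compact support of $a$, $\int|c_j|\,dv_0\cdots dv_{2k}\le C$. Moreover,

$$G(\theta)=\sum_jE\int c_j\,M(v_j+(\theta_0-\theta)Z_j)\prod_if(v_i-\theta Z_i\mid Z_i)\,dv_0\cdots dv_{2k}.$$

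Since $s\ge2$, the factor multiplying $c_j$ has a bounded and Lipschitz gradient in $\theta$. This proves a).

Put $\epsilon=b+h+|\theta-\theta_0|$ and $\pi_\theta=[Z-m_\theta(V)]\otimes\bar g(V)^{2k}a(V)$. By (8) and admissibility,

$$|\pi_\theta-w\delta|\le C\epsilon. \tag{9}$$

Given $\xi_0$, the two differences in $\psi$ are independent. Apply Lemma 1 to each. The cross products have conditional mean zero given $V$, so

$$G(\theta)=E[\pi_\theta Y]+E[(A^km_\theta\otimes a)A^k\mu_\theta]=E[\pi_\theta M(V^0)]+O(h^{2s}).$$

Next,

$$M(V^0)=M(V)+[Z\otimes\nabla M(V)]'(\theta_0-\theta)+O(|\theta-\theta_0|^2).$$

We have $E(\pi_\theta\mid V)=0$ and $E[w\delta\{Z\otimes\nabla M(V^0)\}']=H$. With (9), these give

$$G(\theta)=H(\theta_0-\theta)+O(h^{2s}+\epsilon|\theta-\theta_0|).$$

Setting $\theta=\theta_0$ proves the first bound in b). Taking difference quotients with step $h$ and using a) proves the second.

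For c), note that $|M(V^0)-M(V)|\le C|\theta-\theta_0|$, and hence $|M(V^0)-\mu_\theta(V)|\le C|\theta-\theta_0|$. By Lemma 1 and (9), the projection on $\xi_0$ is $w\delta u+O(\epsilon(1+|Y|))$.

For $1\le j\le k$, first integrate out $\xi_{k+1},\dots,\xi_{2k}$ and $Y_0$. This replaces $D_kY$ by $\bar g^k[M(V^0)-\mu_\theta]+A^k\mu_\theta$, evaluated at observation $0$, which is $O(\epsilon)$ on $\mathcal S$. By locality, $E[|D_kZ|\mid\xi_j]\le C$. So the projection on $\xi_j$ is $O(\epsilon)$.

For $j>k$, integrate out $\xi_1,\dots,\xi_k$. This replaces $D_kZ$ by $\bar g^k[Z_0-m_\theta(V_0)]+O(h^s)$. The factor $D_kY$ is affine in $Y_0$, with local coefficients that depend on $\xi_0$ only through $V_0$. Also

$$E[Z_0-m_\theta(V_0)\mid V_0]=0,\qquad E[\{Z_0-m_\theta(V_0)\}Y_0\mid V_0]=O(|\theta-\theta_0|).$$

So this projection is $O(\epsilon(1+|Y|))$. Summing the projections proves c). ■

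Lemma 3 supplies the probability bounds. It allows $Nh^d$ to stay bounded.

**Lemma 3. Local U-Statistics.** Let $U$ be the average of a real local function $F$ over all $r$-tuples of distinct observations in a sample of size $n$. Suppose that $r$ is fixed, $N/(2L)\le n\le N$ and $Nh^d\ge1$.

a) $\|U-EU\|_2\le\eta$, and $|U-EU|\le\eta$ with high probability.

b) If $n\ge N/2$, then $\sqrt n(U-EU)$ is the sum of $n^{-1/2}\sum_i[F^{(1)}(\xi_i)-EF^{(1)}]$ and an uncorrelated term with mean zero and variance at most $C/(Nh^d)$.

c) If $n\ge N/2$ and $n\operatorname{Var}U\ge c$, then $W=(U-EU)/\sqrt{\operatorname{Var}U}$ satisfies $\sup_t|P(W\le t)-\Phi(t)|\le\eta$.

**Proof.** We may take $F$ symmetric. The density of $V$ is bounded and $Y$ has bounded conditional moments. Hence $F_j=E[F\mid\xi_1,\dots,\xi_j]$ is local for $1\le j\le r$, and $EF_j^2\le Ch^{-d(j-1)}$. The $j$th term of the Hoeffding decomposition of $\sqrt nU$ therefore has variance at most $C(nh^d)^{1-j}$. This proves b).

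For a) and c) we will replace observations by independent copies. Pool the sample with these copies, giving at most $3N$ i.i.d. observations. With the constant from (1), let

$$\Lambda=1+\max_i|Y_i|+\frac{\max_i\#\{j:|V_j-V_i|\le Ch\}}{Nh^d}.$$

Given $V_i$, each count is one plus a binomial variable with mean at most $CNh^d$. Since $Nh^d\ge1$, each normalized count has a bounded exponential moment. Together with A3), this gives $Ee^{\Lambda/C}\le CN$, and so $\|\Lambda\|_t\le C(t+L)$ for $t\ge1$.

A given pooled observation belongs to at most $r(\Lambda Nh^d)^{r-1}$ tuples on which $F\ne0$. By (1),

$$n^{-r}\sum_{\text{tuples containing it}}|F|\le\Gamma/N,\qquad\Gamma=C(L\Lambda)^{3r}.$$

Let $\Delta_i$ denote the change caused by replacing observation $i$ with a copy. A mixed difference $\Delta_j\Delta_iU$ involves only tuples that contain a version of both $i$ and $j$. When these are summed over $i$, each tuple is counted at most $C$ times. After enlarging the constant in $\Gamma$,

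$$|\Delta_jU|\le\Gamma/N,\qquad\sum_{i\ne j}|\Delta_j\Delta_iU|\le\Gamma/N. \tag{10}$$

The increments of the martingale $E[U\mid\xi_1,\dots,\xi_i]$ are conditional expectations of $\Delta_iU$. Burkholder's and Minkowski's inequalities give, for $t\ge2$,

$$\|U-EU\|_t\le t\Big(\sum_i\|\Delta_iU\|_t^2\Big)^{1/2}\le Ct\{L(t+L)\}^{3r}N^{-1/2}.$$

Taking $t=2$, and then $t=\gamma L$ with Markov's inequality, proves a).

For c), we use the following case of Theorem 4.1 in Zhang (2022). Let $(\Xi,\tilde\Xi)$ be an exchangeable pair. Let $W=W(\Xi)$ have mean zero and variance one, and put $\Delta=W(\Xi)-W(\tilde\Xi)$. If $D$ is an antisymmetric function of the pair with $E(D\mid\Xi)=W/n$, then

$$\sup_t|P(W\le t)-\Phi(t)|\le E\left|1-\tfrac n2E(D\Delta\mid W)\right|+nE\big|E(|D|\Delta\mid W)\big|. \tag{11}$$

Let $\Xi$ be the sample, and obtain $\tilde\Xi$ by replacing a uniformly chosen observation with its copy. Write the Hoeffding decomposition as $W=\sum_{j=1}^rW_j$, and put

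$$W^*=\sum_jW_j/j,\qquad D=W^*(\Xi)-W^*(\tilde\Xi).$$

Since $\sum_iE(\Delta_iW_j\mid\Xi)=jW_j$, we have $E(D\mid\Xi)=W/n$. Define

$$S_1=\sum_i\Delta_iW^*\,\Delta_iW,\qquad S_2=\sum_i|\Delta_iW^*|\,\Delta_iW.$$

Exchangeability gives $ES_1=2nE(DW)=2$ and $ES_2=0$. By Jensen's inequality, the right side of (11) is at most $\frac12\sqrt{\operatorname{Var}S_1}+\sqrt{\operatorname{Var}S_2}$.

Up to additive constants, $W$ and $W^*$ are linear combinations of the U-statistics with kernels $F_1,\dots,F_r$, with coefficients of size at most $C\sqrt N$. They therefore satisfy (10) with $C\Gamma/\sqrt N$ on the right.

Regard $S_1$ and $S_2$ as functions of $2n$ independent variables, the observations and their copies. Resample observation $j$ or its copy. The $j$th summand changes by at most $C\Gamma^2/N$, by the first bound in (10). The other summands change by at most $C\Gamma^2/N$ in total, by both bounds in (10). The Efron–Stein inequality gives

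$$\operatorname{Var}S_1+\operatorname{Var}S_2\le CE\Gamma^4/N\le CL^C/N.$$

This proves c). ■

The variance estimator is itself a sum of local U-statistics, which yields Lemma 4.

**Lemma 4. Variance Estimation.** For fixed $\theta$ and admissible $a$, with high probability,

$$|\hat\Omega-n\operatorname{Var}(\hat G_4)|\le\eta+C|G(\theta)|^2.$$

**Proof.** Let $r=2k+1$. The fraction of pairs $(S_1,S_2)$ that share exactly $j\ge1$ observations is at most $Cn^{-j}$. Disjoint sets contribute nothing to $\operatorname{Var}(\hat G_4)$. Hence $E\hat\Omega-n\operatorname{Var}(\hat G_4)$ is a bounded multiple of $GG'$.

The pairs that share $j$ observations contribute to $\hat\Omega$ a U-statistic of order $2r-j$. Its kernel vanishes unless all indices are within $Ch$ of one another. It is bounded by $\prod_i(1+|Y_i|)^2$ times

$$Cn^{1-j}h^{-2d(r-1)}=C(nh^d)^{1-j}h^{-d(2r-j-1)}.$$

Since $nh^d\ge1/2$, the kernel is local, and Lemma 3a) applies to each entry. ■

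It remains to control the first two steps of D7).

**Lemma 5. Preliminary Estimators.** With high probability, $|\theta_1-\theta_0|\le Cb$, the weight $a$ is admissible, and $|\theta_2-\theta_0|\le\eta$.

**Proof.** Divide the criterion in D7)(i) by $|I_1|$ and remove the term in $Y_i^2$, which does not affect the minimizer. Up to an additive constant, the expectation of what remains is

$$Q(\theta,\varphi)=E\left[1\{|X|\le L\}\{M(V^0)-\varphi(V(\theta))\}^2\right].$$

For each $\theta$, the sample criterion is a linear combination, with coefficients at most $CL^2$, of the averages of

$$1\{|X_i|\le L,\ V_i(\theta)\in\mathcal C\}\quad\text{and}\quad Y_i1\{|X_i|\le L,\ V_i(\theta)\in\mathcal C\}$$

over at most $CL^{2d}$ cubes $\mathcal C$. There are at most $CL^p$ values of $\theta$. Lemma 3a) with $r=1$ and a union bound show that the criterion is uniformly within $\eta$ of its expectation, with high probability.

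Some grid value of $\theta$ is within $Cb$ of $\theta_0$, and some permitted $\varphi$ is uniformly within $Cb$ of $M$. Thus $Q\le Cb^2+\eta\le Cb^2$ at the minimizer. By A5), $|\theta_1-\theta_0|\le Cb$.

For each grid value of $\theta$, the denominator and numerator of the Nadaraya–Watson estimator have expectations $K_b*g_\theta$ and $K_b*(g_\theta\mu_\theta)$. These averages and their first two derivatives in $v$ are within $\eta$ of their expectations, uniformly in $v\in\mathcal S$ and in the grid value, with high probability. To see this, apply Lemma 3a) with $r=1$ on an $N^{-1}$-net of $\mathcal S$, and use the Lipschitz bound $Cb^{-d-3}(1+\max_i|Y_i|)$ between net points.

By (8), at $\theta=\theta_1$ the two expectations and their gradients are within $Cb$ of $g_{\theta_0}$, $g_{\theta_0}M$ and their gradients. Their second derivatives are bounded. Since $g_{\theta_0}\ge1/C_0$ on $\mathcal S$, the quotient rule shows that $a$ is admissible.

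Now condition on such a realization of $I_1$. The grid in D7)(ii) has at most $CN^p$ points. By Lemma 3a), $|\hat G_2-G|\le\eta$ on the whole grid, with high probability. The grid contains a point within $C/N$ of $\theta_0$, so Lemma 2 and A6) give $|G(\theta_2)|\le\eta$. All grid points lie within $2\sqrt b$ of $\theta_0$, and there Lemma 2a)–b) gives

$$|G(\theta)|\ge c|\theta-\theta_0|-Ch^{2s}.$$

Hence $|\theta_2-\theta_0|\le\eta$. ■
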